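\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathrm{RMCF}}
\newcommand{\Cx}{\mathrm{Convex}}
\newcommand{\Cv}{\mathrm{Concave}}
\newcommand{\SCx}{\mathrm{Strict\_Convex}}
\newcommand{\SCv}{\mathrm{Strict\_Concave}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\f}{\varphi}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{\large\bf Decidable and undecidable fragments of real analysis in several variables.\\
A theory of functions with convexity predicates over boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

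\begin{document}
\maketitle

\begin{abstract}
We study unquantified formulae about unknown real functions of $d$ variables. The language has arithmetic, point evaluation, and predicates for bounds, slopes, monotonicity, comparison of two functions, and convexity or concavity. The predicates refer to bounded closed boxes, which may be degenerate. For continuous functions, satisfiability is decidable when convexity and concavity are excluded, when $d=1$, and when $d=2$ and comparisons are excluded. With convexity, it is undecidable when $d=2$ and comparisons are allowed, and whenever $d\ge3$.

The negative results hold for every class of functions that contains the smooth ones, and they need no numerical variables. Two function symbols suffice in the plane, and one suffices in space. Indeed, there is a fixed finite set of flat rational boxes in $\R^3$, with finitely many upper bounds at rational points, for which the following is undecidable: given rational $X$ and $c$, does some function that is convex on each box and obeys the bounds satisfy $f(X)>c$?

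\smallskip
\noindent{\bf Key words:} Decision procedures, Undecidability, Convex functions, Functions of several real variables.

\noindent{\bf MS Classification 2020:} \textbf{03B25}, 03D35, 26B25.
\end{abstract}

\section{Introduction}

A proof verifier for analysis should check routine inferences without help from its user. For statements about real numbers it can rely on Tarski's algorithm \cite{Tarski}. For statements about unknown functions, Cantone, Ferro, Omodeo and Schwartz \cite{CFOS} showed that one can add continuous function symbols to the unquantified theory of the reals, with predicates for comparison, monotonicity and convexity on intervals, and keep decidability. The theory $\TT^+$ of \cite{CCG} adds strict convexity. The theory RDF of Cantone and Cincotti \cite{CC}, which is our starting point, deals with $C^1$ functions and bounds on their derivatives. Later work addresses sums of differentiable functions \cite{BCCOS23} and higher derivatives \cite{BCCOS24}.

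The convexity predicates of these theories concern functions of one variable. For several variables, Ratschan \cite{Ratschan} has proved decidability of the unquantified theory of smooth functions with evaluation and partial differentiation. A formula of that theory constrains a function at finitely many points only, so it cannot say that the function is convex on a region. The classical negative results in this area use transcendental functions \cite{Richardson} or alternating quantifiers (see the survey \cite{COS}). None of these results tells us whether the programme of \cite{CFOS,CCG,CC} can be carried out in higher dimension.

\smallskip

In this paper we replace intervals by bounded closed boxes in $\R^d$. Like intervals, boxes may be degenerate. We call the resulting theory $\TT_d$. For continuous functions, its satisfiability problem behaves as follows. Arithmetic, evaluation, bounds, slopes and monotonicity are allowed in every entry.
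\begin{center}
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d\ge3$\\ \hline
no convexity atoms & decidable & decidable & decidable\\
convexity atoms, no comparisons & decidable & \textbf{decidable} & \textbf{undecidable}\\
convexity atoms and comparisons & decidable & \textbf{undecidable} & \textbf{undecidable}
\end{tabular}
\end{center}
The first column is essentially known from the papers above, and the first row is routine. Our contribution is the entries in bold.

The negative entries do not depend on continuity. They hold for every class of functions containing $C^\infty$, and they use only convexity, equality of two functions on a box, and inequalities between a function value and a rational constant. Hence RDF itself becomes undecidable when its functions are given a second argument, and its valid formulae are then not even recursively enumerable. A single arrangement of boxes serves for all instances. For continuous functions, the plain interpolation problem is undecidable too: no algorithm tells whether finitely many rational values at rational points of $\R^3$ are taken by a function that is convex on each of finitely many given rational boxes.

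The proof rests on the following observation. If a function is convex on a box and bounded above at a point, then central projection from that point carries upper bounds from one segment of the box to another. A second box can pick up the result and project it in a new direction. We assemble such projections into feedback circuits whose signals are convex functions of one variable, and we let these circuits simulate a counter machine. In the plane the second box needs a second function symbol, whereas in space it can simply lie in another plane.

Several ideas are borrowed. The planar algorithm uses maximal locally convex functions, whose piecewise linearity on polygons is due to Aichholzer, Aurenhammer, Brass and Krasser \cite{AABK}; we prove the variant that we need, together with the preservation of slopes. Zero tests are carried out by side computations, as in Lincoln, Mitchell, Scedrov and Shankar \cite{LMSS}. Configurations are placed on a parabola so that convex hulls create no spurious ones, as in Monniaux \cite{Mon19}. Other encodings of computations by polyhedral or convex sets appear in \cite{FLOOPW,Mon26,HS}. Those works iterate maps that are part of the input or of the construction, while our language has no means of naming a map.

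\smallskip

Section~\ref{s:theory} defines the theory, and Section~\ref{s:norm} brings its formulae into a normal form. Section~\ref{s:algo} treats the decidable cases. Sections~\ref{s:machines} and~\ref{s:circuits} translate a counter machine first into inequalities and then into a circuit. Section~\ref{s:undec} places the circuit in the plane and in space and completes the classification. We end with some open questions.

\section{The theory $\TT_d$}\label{s:theory}

Fix $d\ge1$. There are \emph{numerical variables}, which denote real numbers, and \emph{functional variables} $f,g,\dots$, which denote functions $\R^d\to\R$.

\begin{definition}
\emph{Numerical terms} are built from numerical variables and rational constants by $+$, $-$, $*$ and evaluation $f(t_1,\dots,t_d)$. A \emph{box} is an expression $B=[s_1,t_1]\times\dots\times[s_d,t_d]$ with numerical terms $s_i,t_i$. It denotes a closed set, which may be degenerate or empty.
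\end{definition}

\begin{definition}
Let $t,t'$ be numerical terms, $B$ a box, $1\le i\le d$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. The \emph{atoms} are the numerical atoms $t\bowtie t'$ and the following \emph{box atoms}:
\begin{enumerate}
\item \emph{bounds} $(f\bowtie t)_B$ and \emph{slope atoms} $(\Delta_i[f]\bowtie t)_B$;
\item \emph{comparisons} $(f=g)_B$ and $(f>g)_B$;
\item \emph{convexity atoms} $\Cx(f)_B$, $\Cv(f)_B$, $\SCx(f)_B$ and $\SCv(f)_B$.
\end{enumerate}
A \emph{formula} is a Boolean combination of atoms.
\end{definition}

Bounds and comparisons are required to hold at every point of $B$. A slope atom says that
\[
\frac{f(X+he_i)-f(X)}{h}\bowtie t\qquad\text{whenever } h>0 \text{ and } X,\ X+he_i\in B,
\]
where $e_i$ is the $i$-th unit vector. For $t=0$ this expresses monotonicity, strict or not, in the $i$-th argument. Convexity atoms have their usual meaning for the restriction of $f$ to $B$.

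\begin{definition}
Let $\mathcal F$ be a class of functions $\R^d\to\R$. A formula is \emph{satisfiable over $\mathcal F$} if it has a model in which all functional variables denote members of $\mathcal F$. If no class is mentioned, we mean the continuous functions.
\end{definition}

The $d$-variable analogue of RDF has $\mathcal F=C^1$ and speaks of partial derivatives instead of difference quotients. Our undecidable formulae mention neither, so they belong to that theory as well. Throughout, \emph{smooth} means $C^\infty$.

\begin{example}
\emph{A convex function on a rectangle attains its maximum at a corner.} With $B=[a,b]\times[a',b']$, this amounts to the unsatisfiability of
\[
\Cx(f)_B\wedge f(a,a')\le t\wedge f(a,b')\le t\wedge f(b,a')\le t\wedge f(b,b')\le t\wedge\neg(f\le t)_B .
\]
\end{example}

\begin{example}
\emph{Convexity passes from two overlapping rectangles to their union, when that is a rectangle.} One case of this is the unsatisfiability of
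\[
a<b<c<e\ \wedge\ \Cx(f)_{[a,c]\times[0,1]}\wedge\Cx(f)_{[b,e]\times[0,1]}\wedge\neg\Cx(f)_{[a,e]\times[0,1]} .
\]
\end{example}

Both examples fall within the scope of the algorithm of Section~\ref{s:algo}.

\section{The normalization process}\label{s:norm}

A \emph{grid} is a product $V=V_1\times\dots\times V_d$ of finite sets of reals, each with at least two elements. Its points are called \emph{vertices}. A \emph{grid box} is a nonempty box whose corners are vertices. A \emph{cell} is a minimal $d$-dimensional grid box, and an \emph{edge} is a minimal one-dimensional grid box.

\begin{definition}
A \emph{grid formula} is the conjunction of:
\begin{enumerate}
\item a formula $\Xi$ without functional variables which implies $v_{i,1}<\dots<v_{i,r_i}$ for $1\le i\le d$, where the $v_{i,j}$ are numerical variables and $r_i\ge2$; these variables describe a grid $V$;
\item an equation $f(v)=y^f_v$ for every vertex $v$ and every functional variable $f$ in use, where $y^f_v$ is a numerical variable;
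\item a conjunction $\Theta$ of box atoms over grid boxes, in which all numerical terms are variables.
\end{enumerate}
\end{definition}

The following reduction is that of \cite{CFOS,CC}, applied to each coordinate.

\begin{lemma}\label{l:norm}
From any formula one can compute finitely many grid formulae such that the formula is satisfiable if and only if one of them is. No new kind of box atom is introduced.
\end{lemma}

\begin{proof}
Push negations down to the atoms. A box atom fails exactly when there is a counterexample involving at most three points of the box. So a negated box atom can be replaced by a combination of numerical atoms in fresh variables. Name all subterms by fresh variables and pass to disjunctive normal form.

In each disjunct, and for each $i$, consider the variables that occur as $i$-th arguments of evaluations or as $i$-th endpoints of boxes, together with two fresh variables required to be distinct. Split into cases according to their order, and choose one representative in each class of equal variables. Delete the atoms over empty boxes, which are true. Finally introduce the variables $y_v^f$ and substitute them for the evaluations.
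\end{proof}

\section{The decision algorithm}\label{s:algo}

\begin{definition}
Let $V$ be a grid. A function on $\conv V$ is \emph{$V$-tame} if it is continuous and, on each cell, it is either affine in each argument separately, or the maximum of at most $|V|^3$ affine functions, or the minimum of at most $|V|^3$ affine functions.
\end{definition}

Tame functions will play the part of the canonical models of \cite{CC}. We say that a replacement of functions \emph{preserves} a kind of atom if every true atom of that kind over a grid box remains true.

\begin{lemma}\label{l:multi}
Replace each function by the one that agrees with it on $V$ and is affine in each argument separately on every cell. This preserves bounds, slope atoms and comparisons. If $d=1$, it also preserves $\Cx$ and $\Cv$.
\end{lemma}

\begin{proof}
Consider a face of a cell. A value of the interpolant on this face is a convex combination of the values at the corners of the face, with weights that do not depend on the function. A difference quotient in direction $i$ within the face is a convex combination of the quotients along the edges of the face in that direction. A difference quotient within a grid box is a convex combination of quotients within faces contained in that box. This proves the first claim. For $d=1$, the slopes of consecutive chords of a convex function are nondecreasing, and the concave case is symmetric.
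\end{proof}

For $d=2$ this interpolant destroys convexity, and we need another one.

\begin{lemma}\label{l:planar}
Let $V\subset\R^2$ be a grid and let $f$ be continuous on $\conv V$. There is a $V$-tame function $f^*$, equal to $f$ on $V$, such that replacing $f$ by $f^*$ preserves bounds, slope atoms, $\Cx$ and $\Cv$.
\end{lemma}

\begin{proof}
Call a cell \emph{convex} if $f$ is convex on it, and let $U$ be the union of the convex cells. Call an edge \emph{soft} if it separates two cells on whose union $f$ is convex. An \emph{open edge} is an edge without its endpoints. The interiors of the convex cells and the open soft edges form an open set $\Omega$.

Let $\mathcal U$ be the set of continuous functions on $U$ that agree with $f$ on $V\cap U$ and are locally convex on $\Omega$. For a continuous function, the last condition means convexity on every convex cell and on every union of two cells along a soft edge. The pointwise supremum $F$ of $\mathcal U$ is therefore finite and convex on these sets. It is lower semicontinuous, being a supremum of continuous functions. It is upper semicontinuous on each cell, being convex on a polygon \cite[Theorem 10.2]{Rock}. So $F$ is the largest member of $\mathcal U$, and $F\ge f$. We establish four properties of $F$.

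\smallskip
(a) \emph{$F$ is affine on every edge $e\subset U$ that is not soft.}
Let $\ell$ be an affine function equal to $f$ at the endpoints of $e$, let $\rho$ denote distance from the line of $e$, and let $\eta>0$. On the one or two convex cells containing $e$, replace $F$ by $\max(F,\ell-\eta-\Lambda\rho)$. If $\Lambda$ is large, nothing changes near the other edges of these cells. Since $e$ misses $\Omega$, the new function belongs to $\mathcal U$. Hence $F\ge\ell-\eta$ on $e$ for all $\eta>0$, while $F\le\ell$ on $e$ by convexity.

\smallskip
(b) \emph{Every $X\in\Omega$ is the midpoint of a nondegenerate segment on which $F$ is affine.}
Take a closed disc $D\subset\Omega$ centred at $X$, and let $H$ be the convex hull of the graph of $F$ over $\partial D$. The set $H$ is compact and lies on or above the graph of $F$. If $(X,F(X))\in H$, the claim follows from the case of equality in Jensen's inequality. Otherwise, separation gives an affine $\ell$ with $\ell<F$ on $\partial D$ and $\ell(X)>F(X)$. Replacing $F$ by $\max(F,\ell)$ on $D$ then contradicts maximality.

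\smallskip
(c) \emph{On a convex cell $Q$, $F$ is the maximum of at most $|V|^3$ affine functions, each supporting $F$ at an interior point of $Q$.}
Let $\ell$ support $F$ at an interior point $X$ of $Q$. Let $C$ be the set of points $Y\in\Omega$ such that $F(Y)=\ell(Y)$ and $F\ge\ell$ near $Y$. Let $Y$ be an extreme point of the compact set $\conv\overline C$. Then $Y\in\overline C$ and $F(Y)=\ell(Y)$. We show that $Y$ is a vertex.

Suppose $Y\in\Omega$. A small open disc around $Y$ meets $C$, so $F\ge\ell$ on that disc. By (b), $C$ then contains a nondegenerate segment with midpoint $Y$, which is impossible.

Suppose $Y$ lies in an open edge $e$ that is not soft. Some convex cell containing $e$ has an interior point $Y'\in C$, so $F\ge\ell$ on that cell. By (a), $F=\ell$ on $e$, and hence on the triangle spanned by $e$ and $Y'$. Thus $e\subset\overline C$, which is again impossible.

So $X$ is a convex combination of vertices at which $\ell=f$. If $X$ is on no line through two vertices, then $\ell$ is determined by three vertices. Such points $X$ are dense in $Q$, and (c) follows.

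\smallskip
(d) \emph{If $\ell$ supports $F$ at an interior point $X$ of a convex cell $Q$, then the horizontal slope of $\ell$ lies between two horizontal difference quotients of $f$ in $Q$. The same holds for vertical slopes.}
Let $S$ be the longest horizontal row of cells containing $Q$ in which consecutive cells share a soft edge. Then $F$ is convex on $S$, and $F\ge\ell$ there. The set $\{Y\in S:F(Y)=\ell(Y)\}$ is compact and convex, and it contains $X$. By (a) and (b), its extreme points lie on the top or bottom side of $S$. One of them, say $Y$, has abscissa at most that of $X$. On the side containing $Y$, let $X'$ be the point with the abscissa of $X$, and let $v$ be the right corner of $Q$. Along this side, $F-\ell$ is nondecreasing to the right of $Y$. Hence
\[
\ell(v)-\ell(X')\le F(v)-F(X')\le f(v)-f(X').
\]
This is the upper estimate. The lower estimate and the vertical case are symmetric.

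\smallskip
Now let $f^*$ be $F$ on the convex cells. On the cells where $f$ is concave, use the same construction with signs reversed. On the other cells, use the interpolant of Lemma~\ref{l:multi}. If $f$ is affine on a cell or an edge, then each construction that applies there returns $f$. This settles all overlaps between convex and concave cells. On an edge of one of the other cells, the definitions agree by (a). So $f^*$ is well defined and, by (c), $V$-tame. On every edge, one of the following holds: $f^*$ is affine; or $f,f^*$ are convex and $f\le f^*$; or $f,f^*$ are concave and $f\ge f^*$.

On every cell and every edge, the values of $f^*$ lie between two values of $f$ there. So bounds are preserved. The same is true of difference quotients in a coordinate direction. For cells this follows from (c), (d) and the proof of Lemma~\ref{l:multi}. On an edge $[v_0,v_1]$ where $f^*\ge f$ is convex, the quotient of $f^*$ over $[X,Y]$ lies between the quotients of $f$ over $[v_0,Y]$ and $[X,v_1]$; the concave case is symmetric and the affine case is trivial. So slope atoms are preserved.

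Finally let $f$ be convex on a grid box $B$. If $B$ has dimension two, its interior minus $V$ lies in $\Omega$. Then $f^*$ is convex along the interior segments that avoid $V$, and hence on $B$ by continuity. If $B$ is a segment, then $f^*$ is convex and at least $f$ on each edge of $B$. At an inner vertex the two functions agree, so the left derivative of $f^*$ is at most that of $f$, and its right derivative is at least that of $f$. Hence $f^*$ is convex on $B$. Concavity is symmetric.
\end{proof}

Tame functions are not strictly convex. We deal with strictness by asking for one tame witness for each pair of points.

\paragraph{\underline{Reduction algorithm.}} \mbox{}\\
-- {\sf Input}: a grid formula, with parts $\Xi$ and $\Theta$ and grid $V$.\\
-- {\sf Output}: a sentence of Tarski's theory of the reals.

\begin{enumerate}
\item Obtain $\Theta^0$ from $\Theta$ by changing $\SCx$ to $\Cx$ and $\SCv$ to $\Cv$. For a grid $V'\supseteq V$ with $\conv V'=\conv V$, a \emph{$V'$-witness} is an interpretation of the functional variables by $V'$-tame functions that take the values $y_v^f$ on $V$ and satisfy $\Theta^0$.
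\item For $X,Y\in\conv V$, let $V[X,Y]$ be the least grid containing $V$, $X$, $Y$ and $(X+Y)/2$. Form the conjunction of $\Xi$ with the following conditions:
\begin{enumerate}
\item there is a $V$-witness;
\item for each atom $\SCx(f)_B$ of $\Theta$ and all distinct $X,Y\in B$, there is a $V[X,Y]$-witness with $2f(\frac{X+Y}2)<f(X)+f(Y)$;
\item the same holds, with $>$, for each atom $\SCv(f)_B$ of $\Theta$.
\end{enumerate}
\item Output the existential closure of this conjunction.
\end{enumerate}

The grids $V[X,Y]$ have bounded size. A witness is thus described by a bounded number of real coefficients and discrete choices. Its continuity and the truth of each atom are first-order conditions on these data. So the output can be written effectively in the language of ordered fields.

\begin{theorem}\label{t:dec}
Satisfiability of $\TT_d$-formulae over the continuous functions is decidable in each of the following cases: there are no convexity atoms; $d=1$; $d=2$ and there are no comparisons.
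\end{theorem}

\begin{proof}
By Lemma~\ref{l:norm} and Tarski's theorem, it suffices to show that a grid formula of one of these kinds is satisfiable exactly when the output sentence is true. Given a model, Lemma~\ref{l:multi} or Lemma~\ref{l:planar}, applied to $V$ and to each $V[X,Y]$, provides the witnesses.

Conversely, fix values of the numerical variables that satisfy $\Xi$ and (a)--(c). For a strict convexity or concavity atom over $B$, the pairs $(X,Y)$ served by a given witness form a relatively open set. By the Lindel\"of property, countably many witnesses serve all pairs of distinct points for all such atoms. Include also a witness from (a). Average these witnesses with positive weights of sum $1$, decreasing so fast that the series converges uniformly on $\conv V$.

The resulting functions are continuous and take the prescribed values. Each atom of $\Theta^0$ is a family of affine equations or inequalities in function values, so it holds for the average. The required strict midpoint inequalities hold as well, because they hold weakly for every witness and strictly for one. They imply strict convexity or concavity. Any continuous extension to $\R^d$ is a model.
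\end{proof}

\section{From counter machines to inequalities}\label{s:machines}

We use two-counter machines with an initial state $q_0$ and two final states $q_+$ (accepting) and $q_-$ (rejecting). A transition $\tau\colon q\to q'$ has a guard, which specifies for each counter whether it is zero or positive. It changes at most one counter, by $\pm1$, and it decrements only a counter that its guard declares positive. No transition leaves $q_\pm$, and these states are entered only with both counters zero. In any other state exactly one transition is enabled.

Let $\mathcal K$ be the halting set. By Minsky's simulation of Turing machines \cite[Chapter 14]{Minsky}, we can fix such a machine $\MM$ with the following behaviour, where \emph{input $n$} means initial counters $(2^n,0)$:
\begin{equation}\label{e:machine}
\text{if $m\in\mathcal K$, then $\MM$ accepts $2m$ and rejects $2m+1$; otherwise it diverges on both.}
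\end{equation}

Let $N\ge3$ be an integer, to be fixed in the next section, and put
\[
M=N-1,\qquad\theta=N^{-4},\qquad\ep=1/256 .
\]
The \emph{code} of the counter values $(a,b)$ is $M^{-a}N^{-b}$. It determines $(a,b)$. Let $\pi_n$ be the code of input $n$. A transition $\tau$ multiplies the code by a constant $\sigma_\tau\in[1/N,N]$.

Let $Z_\tau$ be the set of codes that satisfy the guard of $\tau$. Let $J_\tau\subseteq\{M,N\}$ consist of the bases of the counters that the guard declares positive, and put $t_\tau=\prod_{j\in J_\tau}j^{-1}$. Then $Z_\tau$ is the closure of $\{t_\tau\}$ under division by members of $J_\tau$.

We introduce an unknown function $\f_q$ for each state and $\f_\tau$ for each transition, subject to
\begin{align}
\f_\tau(t_\tau)&\le t_\tau^2,\qquad \f_{q_\pm}(1)\le1\pm\ep, \label{e:S1}\\
\f_\tau(x/j)&\le\f_\tau(x)/j^2 &&(j\in J_\tau),\label{e:S2}\\
\f_q\bigl((1-\theta)x+\theta x'/\sigma_\tau\bigr)&\le(1-\theta)\f_\tau(x)+\theta\,\f_{q'}(x')/\sigma_\tau^2 &&(\tau\colon q\to q').\label{e:S3}
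\end{align}
A \emph{local solution} consists of convex functions $[0,2]\to\R$ that satisfy these inequalities for $x,x'\in[0,1]$. A \emph{global solution} consists of convex functions $\R\to\R$ that satisfy them for all $x,x'$.

\begin{lemma}\label{l:upper}
If $\MM$ diverges on $n$, every local solution has $\f_{q_0}(\pi_n)\le\pi_n^2$. If $\MM$ rejects $n$, every local solution has $\f_{q_0}(\pi_n)<\pi_n^2$.
\end{lemma}

\begin{proof}
By \eqref{e:S1} and \eqref{e:S2}, $\f_\tau(p)\le p^2$ for $p\in Z_\tau$. Let $q_k$ and $p_k$ be the state and the code after $k$ steps, and put $r_k=\f_{q_k}(p_k)/p_k^2-1$. Inequality \eqref{e:S3} with $x=p_k$ and $x'=p_{k+1}$ gives $r_k\le\theta r_{k+1}$. If the run rejects at step $k$, then $r_0\le-\theta^k\ep$. Suppose it is infinite. The functions have a common upper bound $C>0$ on $[0,1]$, and $p_k\ge N^{-k}p_0$. So $r_0\le C(\theta N^2)^k/p_0^2$ for all $k$, whence $r_0\le0$.
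\end{proof}

\begin{lemma}\label{l:lower}
There is a global solution, with equality in \eqref{e:S1}, such that $\f_{q_0}(\pi_n)>\pi_n^2$ if $\MM$ accepts $n$, and $\f_{q_0}(\pi_n)=\pi_n^2$ if $\MM$ diverges on $n$.
\end{lemma}

\begin{proof}
Put $D_\sigma(x,z)=(x/\sigma,z/\sigma^2)$ and $W=\{(x,z):z\ge2x^2\}$, so that $D_\sigma W=W$. Let
\[
K_\tau=\conv\bigl(W\cup\{(t,t^2):t\in Z_\tau\}\bigr).
\]
Let $E^0_{q_\pm}=W\cup\{(1,1\pm\ep)\}$, and let $E^0_q=W$ for the other states. Let $(E_q)$ be the least family of sets such that $E_q\supseteq E_q^0$ and
\[
E_q\supseteq(1-\theta)K_\tau+\theta D_{\sigma_\tau}E_{q'}\qquad(\tau\colon q\to q').
\]
Put $K_q=\conv E_q$. For each state or transition $i$, define $\f_i(x)=\inf\{z:(x,z)\in K_i\}$. These functions are convex, and $0\le\f_i(x)\le2x^2$. They satisfy \eqref{e:S1}--\eqref{e:S3} by construction.

For $p>0$ consider the affine function
\[
\delta_p(x,z)=(z-2px+p^2)/p^2 .
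\]
It satisfies $\delta_p\circ D_\sigma=\delta_{\sigma p}$, and $\delta_p\ge1/2$ on $W$. We need three estimates:
\begin{enumerate}
\item[(a)] $\delta_p\ge0$ on $K_\tau$;
\item[(b)] $\delta_p\ge p^2/4$ on $K_\tau$, if $p$ is a code outside $Z_\tau$;
\item[(c)] $\delta_p\ge-p^2/16$ on each $E_q^0$.
\end{enumerate}
Estimate (a) holds because $\delta_p(t,t^2)=(1-t/p)^2$. In (b), this quantity is at least $1/4$ if $t\le p/2$. If $t>p/2$, it equals $t^2(1/t-1/p)^2\ge t^2$, since $1/t$ and $1/p$ are distinct integers. For (c), the value $\delta_p(1,1-\ep)=((1-p)^2-\ep)/p^2$ is negative only if $p>1/2$, and then it is at least $-16\ep p^2$.

Estimate (a) with $p=t_\tau$, and the bound $\delta_1\ge\pm\ep$ on $K_{q_\pm}$, give equality in \eqref{e:S1}.

Now suppose that $\MM$ does not reject $n$, and let $Y\in E_{q_0}$. The point $Y$ is generated along a path $\tau_0,\dots,\tau_{m-1}$ from $q_0$ to some state $q$ in the transition graph. This path need not respect the guards. Put $p_0=\pi_n$ and $p_{k+1}=\sigma_{\tau_k}p_k$. Then
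\[
\delta_{p_0}(Y)=(1-\theta)\sum_{k<m}\theta^k\delta_{p_k}(Y_k)+\theta^m\delta_{p_m}(Y_m)
\]
for some points $Y_k\in K_{\tau_k}$ $(k<m)$ and $Y_m\in E^0_q$.

If $p_k\in Z_{\tau_k}$ for all $k<m$, the path is an initial part of the run. Then either $Y_m\in W$, or $Y_m=(1,1+\ep)$ and $p_m=1$. In both cases $\delta_{p_0}(Y)\ge\theta^m\ep$.

Otherwise let $k$ be least with $p_k\notin Z_{\tau_k}$. Then $p_k$ is the code after $k$ steps of the run. Since $\theta N^2\le1$, we have $\theta^mp_m^2\le\theta^kp_k^2$. So (a)--(c) give
\[
\delta_{p_0}(Y)\ge\theta^kp_k^2\Bigl(\frac{1-\theta}4-\frac1{16}\Bigr)\ge\frac{\theta^kp_k^2}{16}.
\]

Thus $\delta_{p_0}\ge0$ on $K_{q_0}$, and hence $\f_{q_0}(\pi_n)\ge\pi_n^2$. If the run is infinite, Lemma~\ref{l:upper} gives equality. If it is finite, only finitely many positive lower bounds occur above, so the inequality is strict.
\end{proof}

\section{From inequalities to circuits}\label{s:circuits}

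For a function $\psi$ of one variable and $\alpha,\beta>0$, let $[\alpha,\beta]\psi$ be the function $s\mapsto\beta\psi(s/\alpha)$. We write $[\alpha]$ for $[\alpha,\alpha]$. These operators commute, and they preserve convexity and order.

\begin{definition}
A \emph{plate} is a rational axis-parallel rectangle in its own copy of $\R^2$. A \emph{port} of a plate is a segment $\{P+se:|s|\le1\}$ contained in it, where the \emph{centre} $P$ is rational and $e\in\{e_1,e_2\}$. The \emph{trace} of a function $F$ on this port is $s\mapsto F(P+se)$, for all $s$ at which this is defined.

A \emph{circuit} consists of finitely many plates, data and couplings. A \emph{datum} is a condition $F(X)\le c$ on the function $F$ of a plate, where $X$ is a rational point of the plate and $c\in\Q$. A \emph{coupling} has a \emph{source} port, a parallel \emph{target} port on another plate, and a rational \emph{ratio} $\mu\in(0,1)$. It requires the traces $\psi$ on the source and $\psi'$ on the target to satisfy
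\begin{equation}\label{e:coupling}
\psi'(\mu s)\le\mu\,\psi(s).
\end{equation}
\end{definition}

\begin{definition}
A \emph{weak solution} of a circuit assigns to each plate a real convex function on that plate, so that the data hold and each coupling holds for $|s|\le1$. A \emph{strong solution} assigns to each plate a real convex function on the whole plane, so that the data hold with equality and each coupling holds for $|s|\le4$.
\end{definition}

We build a circuit for \eqref{e:S1}--\eqref{e:S3} in three steps. The second coordinate of a point is called its \emph{height}.

\paragraph{Step 1: nodes.}
We start from a directed multigraph. Its \emph{nodes} are a \emph{bus} for each state and each transition, and an \emph{adder} for each transition. Each transition $\tau\colon q\to q'$ contributes the following labelled \emph{links}:
\begin{center}
\begin{tabular}{lll}
from & to & label $(\alpha_0,\beta_0)$\\ \hline
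bus $\tau$ & bus $\tau$ & $(1/j,\ 1/j^2)$, one link for each $j\in J_\tau$\\
bus $\tau$ & adder $\tau$ & $(2(1-\theta)/N,\ 2(1-\theta)/N)$\\
bus $q'$ & adder $\tau$ & $(2\theta N/\sigma_\tau,\ 2\theta N/\sigma_\tau^2)$\\
adder $\tau$ & bus $q$ & $(1/N,\ 1/N)$
\end{tabular}
\end{center}
The graph does not depend on $N$, and $\beta_0\le2/N$ for every link.

Each node becomes a plate $[-2,2]\times I$, where the intervals $I$ are pairwise disjoint and have endpoints in $10\Z$. The plate has one \emph{input port} for each entering link and one \emph{output port} for each leaving link. A bus also has a \emph{reference port}. All these ports are horizontal, with distinct centres in $\{0\}\times10\Z$. They are placed as follows, independently of $N$.
\begin{itemize}
\item The input ports of an adder lie on its bottom and top sides. Its output port lies midway between them.
\item The midpoint of the bottom side of a bus is its \emph{apex}, and it carries the datum $F\le0$. Strictly above the apex come first the output ports, then the reference port, and then the input ports.
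\end{itemize}
The \emph{level} $r$ of a port of a bus is its height above the apex. Ports of adders have level $1$. If a port of level $r$ has trace $\psi$, its \emph{normalized trace} is $[1/r]\psi$.

\paragraph{Step 2: links.}
A coupling scales arguments and values by the same factor. To obtain two different factors we compose two central projections.

Let $L$ be ten times the total number of nodes and links, and put $\mu_0=1/(4L)$. Consider a link with label $(\alpha_0,\beta_0)$, from a port of level $r$ and height $y_0$ to a port of level $r'$ and height $y_1$. Let $h$ be the number between $y_0$ and $y_1$ with $|h-y_0|=5$, and put
\[
\alpha=\frac{r'\alpha_0}{r},\qquad\beta=\frac{r'\beta_0}{r},\qquad u=y_1-h,\qquad\lambda=\frac{4u}{h+4u-y_0},\qquad\mu_1=\frac{4\beta}{\lambda\mu_0}.
\]
Then $|u|\ge5$ and $0<\lambda<1$. The numbers $r,r',\lambda,\mu_0$ do not depend on $N$. We now fix $N$ so large that $\mu_1\le\mu_0$ for every link. Choose rationals $a,a'\in(0,1/2]$ with $a'/a=2\alpha/(\mu_0\mu_1)$, and put $\xi=(1-\lambda)a$.

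The link receives two plates, with the following centres of ports and apexes:
\begin{center}
\begin{tabular}{l|lll}
 & entry port & exit port & apex\\ \hline
first plate & horizontal, $(0,y_0)$ & vertical, $(\xi,h)$ & $A=(a,\ h+4u)$\\
second plate & vertical, $(\xi,h)$ & horizontal, $(\xi+a'/2,\ y_1)$ & $A'=(\xi+a',\ h+2u)$
\end{tabular}
\end{center}
Each plate is the least rectangle of the form $[-2,2]\times I$ that contains its two ports and its apex. Both apexes carry the datum $F\le0$. The link has three couplings:
\begin{itemize}
\item from its output port to the entry of the first plate, with ratio $\mu_0$;
\item from the exit of the first plate to the entry of the second, with ratio $1/2$;
\item from the exit of the second plate to its input port, with ratio $\mu_1$.
\end{itemize}

The reason for these choices is the following computation. For $s<a$ put
\[
t=\frac{\lambda a}{a-s},\qquad v=-\frac{4us}{a-s},\qquad t'=\frac{a-s}{2a}.
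\]
Then
\begin{equation}\label{e:proj}
\begin{aligned}
t\,(s,y_0)+(1-t)A&=(\xi,\ h+v),\\
t'\,(\xi,\ h+v/2)+(1-t')A'&=\Bigl(\xi+\frac{a'}2+\frac{a'}{2a}\,s,\ y_1\Bigr),\\
t\cdot\tfrac12\cdot t'&=\lambda/4 .
\end{aligned}
\end{equation}
So the two projections and the middle coupling together act as $[a'/(2a),\lambda/4]$. Including the outer couplings, we get
\begin{equation}\label{e:total}
[\mu_1]\,[a'/(2a),\lambda/4]\,[\mu_0]=[\alpha,\beta].
\end{equation}

\paragraph{Step 3: remaining data.}
Let $\omega>0$ be a small rational. Put $\kappa_\tau=\omega$ for transitions and $\kappa_q=\omega/N^2$ for states. Given functions on the plates, define the \emph{induced} function $\f_i$ on $[0,2]$ by requiring that $[\kappa_i]\f_i$ agree with the normalized trace on the reference port of bus $i$. The inequalities \eqref{e:S1} then become data on the reference ports, and we add them to the circuit.

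If the reference port of bus $q_0$ has level $r$ and height $y$, put
\[
X_n=(r\kappa_{q_0}\pi_n,\ y),\qquad c_n=r\kappa_{q_0}\pi_n^2 .
\]
For the function $F$ of this bus, $F(X_n)-c_n$ has the same sign as $\f_{q_0}(\pi_n)-\pi_n^2$.

\begin{lemma}\label{l:circuit}
If $\omega$ is small enough, then:
\begin{enumerate}
\item[(a)] every weak solution of the circuit induces a local solution of \eqref{e:S1}--\eqref{e:S3};
\item[(b)] some strong solution induces the functions of Lemma~\ref{l:lower}, restricted to $[0,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All inequalities in this paragraph hold for arguments in a neighbourhood of $0$ that depends neither on the solution nor on $\omega$. On a bus, convexity and the datum at the apex show that the normalized trace is nondecreasing in the level. So the outputs are at most the reference, which is at most the inputs. On an adder, the output at $(s+s')/2$ is at most the mean of the two inputs at $s$ and $s'$. On a link, $t$ and $t'$ lie in $(0,1)$ for small $s$. Convexity, the data at $A$ and $A'$, and the three couplings therefore give, by \eqref{e:proj} and \eqref{e:total}, $\psi'(\alpha s)\le\beta\psi(s)$. Here $\psi$ and $\psi'$ are the traces at the start and the end of the link. For normalized traces the same holds with $(\alpha_0,\beta_0)$.

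Take $\omega$ so small that all arguments arising below from $x,x'\in[0,1]$ lie in this neighbourhood, and that the induced functions are read inside the reference ports. The loops at bus $\tau$ give \eqref{e:S2}. The two links into adder $\tau$ give upper bounds for its inputs, which we write as pairs (argument, bound):
\[
\frac{2(1-\theta)\omega}{N}\bigl(x,\ \f_\tau(x)\bigr)\qquad\text{and}\qquad\frac{2\theta\omega}{N}\Bigl(\frac{x'}{\sigma_\tau},\ \frac{\f_{q'}(x')}{\sigma_\tau^2}\Bigr).
\]
The adder takes the mean of these pairs, and the link to bus $q$ divides it by $N$. The result is \eqref{e:S3}. Finally, \eqref{e:S1} is among the data.

\smallskip
(b) Given a point $O$ and a real convex function $\psi$ on a horizontal line $H$ not through $O$, the \emph{cone} over $\psi$ with apex $O$ is the function
\[
O+\rho(Y-O)\longmapsto\rho\,\psi(Y)\qquad(\rho>0,\ Y\in H).
\]
It is convex on an open half-plane, and every affine function that supports it vanishes at $O$. We first give each plate a provisional function.
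\begin{itemize}
\item Bus $i$ receives the cone with normalized traces $[\kappa_i]\f_i$.
\item If a link starts at a port with trace $\psi$, its first plate receives the cone with apex $A$ and entry trace $[\mu_0]\psi$. Its second plate receives the cone with apex $A'$ and exit trace $[a'/(2a),\lambda/4][\mu_0]\psi$.
\item For an adder, let $\psi_0$ and $\psi_1$ be the functions $[\alpha,\beta]\psi$ delivered by the links that enter at its bottom and top. Both links come from buses, so $\psi_0$ and $\psi_1$ are finite, convex and nonnegative on $\R$. At abscissa $s$ and relative height $\rho\in[0,1]$, the adder receives the value
\[
\inf\{(1-\rho)\psi_0(s_0)+\rho\,\psi_1(s_1):(1-\rho)s_0+\rho s_1=s\}.
\]
This function is finite and convex on a closed strip, and its input traces are $\psi_0$ and $\psi_1$.
\end{itemize}
The first coupling of a link holds with equality by definition. By \eqref{e:proj} and the homogeneity of cones, the middle coupling holds with equality at every $v=-4us/(a-s)$ with $s<a$. These values fill the open half-line that contains $0$ and ends at $4u$, so they include $[-4,4]$. The last coupling says that the trace on the input port is at most $[\alpha,\beta]\psi$. For an adder this holds by definition. For a bus it is \eqref{e:S2} or \eqref{e:S3}, by the computation in (a).

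It remains to make the functions finite everywhere. For each plate, let $C$ be the union of its reference port, if any, and of its ports that are sources of couplings, all prolonged to $|s|\le4$. This compact set lies in the interior of the domain of the provisional function. Replace that function by the supremum of the affine functions that support it at points of $C$. The supremum is finite and convex on $\R^2$. It equals the provisional function on $C$ and nowhere exceeds it. So all couplings still hold for $|s|\le4$, and the induced functions are unchanged. The value at each apex is $0$, and \eqref{e:S1} holds with equality by Lemma~\ref{l:lower}.
\end{proof}

From now on $\omega$, and with it the circuit, is fixed.

\section{The undecidable fragments}\label{s:undec}

Suppose that the plates have been translated into a common plane or space. Suppose also that the two ports of each coupling lie on distinct parallel lines of an axis-parallel plane. Let $P$ and $P'$ be the centres of the source and the target, $e$ their direction, and $\mu$ the ratio. Define the \emph{apex} $O$ of the coupling by $P'=O+\mu(P-O)$. The \emph{bridge} of the coupling is the least box that contains $O$ and the two ports.

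On the plane of the bridge we give the point $O+se+t(P-O)$ the coordinates $(s,t)$. The bridge then lies in the strip $0\le t\le1$, the source on the line $t=1$, and the target on the line $t=\mu$. A function that is convex on the bridge and at most $0$ at $O$ satisfies \eqref{e:coupling} for $|s|\le1$. The next lemma provides a converse.

\begin{lemma}\label{l:fill}
Let $0<\mu<1$, and let $\psi,\psi'\colon\R\to\R$ be convex and satisfy \eqref{e:coupling} for $|s|\le4$. Then there is a convex function $G$, on an open half-plane containing the strip $0\le t\le1$, such that $G(0,0)=0$ and
\[
G(s,1)=\psi(s),\qquad G(s,\mu)=\psi'(s)\qquad(|s|\le4).
\]
If $\psi,\psi'$ are smooth and \eqref{e:coupling} is strict for $|s|\le4$, there is a smooth convex $G$ with the same traces for $|s|\le4$ and with $G(0,0)<0$.
\end{lemma}

\begin{proof}
Let $G_0(s,t)$ be the supremum of $ms+kt/\mu$ over all lines $ms+k$ that support $\psi'$ at a point of $[-4,4]$. It is finite and convex, and $G_0(0,0)=0$. For $|s|\le4$ we have $G_0(s,\mu)=\psi'(s)$ and $G_0(s,1)=\psi'(\mu s)/\mu\le\psi(s)$. Put $G_1(s,t)=\psi(s)-\Lambda(1-t)$. For large $\Lambda$, the function $G=\max(G_0,G_1)$ is as required.

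In the smooth case take instead
\[
G_0(s,t)=\rho\,\psi'(s/\rho)+\eta'(t-\mu),\qquad\text{where }\rho=\frac{t+\eta}{\mu+\eta}.
\]
This is smooth and convex for $t>-\eta$, and $G_0(s,\mu)=\psi'(s)$. Choose first $\eta'>0$ and then $\eta>0$ so small that $G_0(s,1)<\psi(s)$ for $|s|\le4$ and $G_0(0,0)<0$. For large $\Lambda$, we have $G_1<G_0$ at $(0,0)$ and on $[-4,4]\times\{\mu\}$, while $G_1>G_0$ on $[-4,4]\times\{1\}$. Put
\[
G=\tfrac12\bigl(G_0+G_1+\chi(G_0-G_1)\bigr),
\]
where $\chi$ is smooth and convex and equals the absolute value outside a sufficiently small neighbourhood of $0$. Since $|\chi'|\le1$, the right-hand side is a convex function of $(G_0,G_1)$ that is nondecreasing in each argument. So $G$ is convex, and it equals $\max(G_0,G_1)$ on the three compact sets just listed.
\end{proof}

\begin{lemma}\label{l:layout}
The plates can be placed by rational translations
\begin{enumerate}
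\item[(a)] in $\R^2$, so that the plates are pairwise disjoint and the bridges are pairwise disjoint;
\item[(b)] in $\R^3$, so that the same holds and, moreover, each bridge meets only the two plates that it couples, and meets them only in the parts $|s|\le3$ of the lines of its ports.
\end{enumerate}
\end{lemma}

\begin{proof}
Number the nodes $\nu=1,2,\dots$ and the links $k=1,2,\dots$. We call the first and last bridges of a link \emph{outer}. Recall that the heights $y_0,y_1$ of all links are distinct multiples of $10$, and that $h\equiv5\pmod{10}$.

(a) Translate node $\nu$ by $(-10\nu,0)$. Translate the two plates of link $k$ by $(20k,1)$ and $(20k+5,1)$. The plates then have disjoint ranges of abscissae. Since all ratios are at most $1/2$, the outer bridges of link $k$ have heights in $[y_0,y_0+2]$ and $[y_1-1,y_1+1]$. Its middle bridge is contained in $[20k,20k+11]\times[h,h+2]$. So the bridges are pairwise disjoint.

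(b) Use coordinates $(x,y,w)$. Translate node $\nu$ by $(-10\nu,0)$ and put it in the plane $w=10\nu-L$. Translate both plates of link $k$ by $(10k,0)$, and put the first in the plane $w=L-10k$ and the second in the plane $w=L-10k-1$. All these planes are distinct.

The middle bridge of link $k$ is
\[
\{10k+\xi\}\times[h-1,h+1]\times[L-10k-2,\ L-10k].
\]
It meets only the plates of link $k$, and meets them in their vertical ports. The outer bridges lie in the planes $y=y_0$ and $y=y_1$. So all bridges are pairwise disjoint.

Consider an outer bridge between node $\nu$ and link $k$. The centres of its ports are at distance at most $3L$, and its ratio is at most $1/(4L)$. Hence its apex is within distance $1$ of the centre of the target. The bridge therefore lies in the region
\[
-10\nu-2\le x\le10k+2,\qquad 10\nu-L-1\le w\le L-10k+1 .
\]
The first condition excludes the nodes and links with larger numbers. The second excludes those with smaller numbers. The first bridge of link $k$ misses the second plate, which does not reach height $y_0$. The last bridge lies in $w\le L-10k-1$, so it misses the first plate. Finally, a plate has width $4$, and the centres of its horizontal ports are within distance $1$ of its vertical axis. This gives $|s|\le3$.
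\end{proof}

We can now write down the formulae. We keep the name $X_n$ for the translated points.
\begin{itemize}
\item $\Phi_2$ uses placement (a). It is the conjunction of $\Cx(f)_B$ for every plate $B$; the data of the circuit, imposed on $f$; $\Cx(g)_B$ and $g(O)\le0$ for every bridge $B$ with apex $O$; and $(f=g)_S$ for every source or target port $S$.
\item $\Phi_3$ uses placement (b). It is the conjunction of $\Cx(f)_B$ for every plate and every bridge $B$; the data of the circuit; and $f(O)\le0$ for the apex $O$ of every bridge.
\end{itemize}
Neither formula has numerical variables. Let $\Phi_d^=$ be obtained from $\Phi_d$ by turning all numerical inequalities into equations. Let $\Phi_2^>$ be obtained from $\Phi_2$ by writing $(f>g)_S$ on source ports and $(g>f)_S$ on target ports, in place of $(f=g)_S$.

\begin{theorem}\label{t:universal}
Let $d\in\{2,3\}$.
\begin{enumerate}
\item[(i)] If $\MM$ diverges on $n$, then every model of $\Phi_d$, continuous or not, has $f(X_n)\le c_n$. If $\MM$ rejects $n$, every model has $f(X_n)<c_n$. The same holds for $\Phi_2^>$.
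\item[(ii)] If $\MM$ diverges on $n$, then $\Phi_d^=\wedge f(X_n)=c_n$ has a continuous model.
\item[(iii)] If $\MM$ accepts $n$, then $\Phi_d\wedge f(X_n)>c_n$ has a smooth model. With $\Phi_3$ or $\Phi_2^>$ there is even a polynomial model.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The bridges force \eqref{e:coupling} for $|s|\le1$. So the restrictions of $f$ to the plates form a weak solution. Apply Lemmas~\ref{l:circuit}(a) and~\ref{l:upper}.

(ii) On the plates take the strong solution of Lemma~\ref{l:circuit}(b), and fill the bridges by Lemma~\ref{l:fill}. For $d=2$, this defines $f$ on the disjoint plates and $g$ on the disjoint bridges, and they agree on the coupled ports. For $d=3$, the pieces agree wherever they meet, by Lemma~\ref{l:layout}(b). In both cases extend continuously to $\R^d$. All data hold with equality, and $f(X_n)=c_n$ by Lemma~\ref{l:lower}.

(iii) The same strong solution now has value greater than $c_n$ at $X_n$. Subtract a small $\eta>0$ from the function of every plate. The data become strict, and a coupling of ratio $\mu$ gains the slack $(1-\mu)\eta$. Convolve with a sufficiently narrow smooth probability density of compact support. This gives smooth convex functions that satisfy strictly the data, the couplings for $|s|\le4$, and the inequality at $X_n$. Fill the bridges by the smooth case of Lemma~\ref{l:fill}.

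For $d=2$, each of $f$ and $g$ is now given near finitely many disjoint compact sets, and it extends smoothly. For $d=3$, consider a point where a plate with function $F$ meets a bridge with function $G$. Near that point the two functions have a common trace $\psi$ on the line where their planes intersect. Extend $F$, $G$ and $\psi$ to space by orthogonal projection. Then $F+G-\psi$ is a smooth local extension of both $F$ and $G$. At all other points a local extension is immediate, and a partition of unity gives a smooth $f$ on $\R^3$.

To satisfy $\Phi_2^>$, add to $g$ on each bridge a small affine function of $t$ that is negative at $t=1$ and positive at $t=\mu$. In the smooth models of $\Phi_2^>$ and $\Phi_3$, all numerical inequalities and comparisons are then strict. Add a small positive multiple of $|X|^2$ to every function, so that the Hessian along each relevant plate or bridge is positive definite. All conditions now survive a small perturbation in the $C^2$ norm on a large cube, and polynomials are dense in that norm.
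\end{proof}

\begin{corollary}\label{c:undec}
Let $d\in\{2,3\}$, and let $\mathcal F$ be a class of functions $\R^d\to\R$. In the problems below, the input is a pair $(X,c)\in\Q^d\times\Q$.
\begin{enumerate}
\item[(a)] If $\mathcal F$ contains the smooth functions, then satisfiability of $\Phi_d\wedge f(X)>c$ over $\mathcal F$ is $\Sigma^0_1$-hard. With $\Phi_3$ or $\Phi_2^>$, it suffices that $\mathcal F$ contain the polynomials. In particular, the formulae valid over $\mathcal F$ are not recursively enumerable.
\item[(b)] If $\mathcal F$ contains the continuous functions, then satisfiability of the interpolation problem $\Phi_d^=\wedge f(X)=c$ over $\mathcal F$ is $\Pi^0_1$-hard. In this case the satisfiable formulae are not recursively enumerable either.
\end{enumerate}
\end{corollary}

\begin{proof}
The sequence $(X_n,c_n)$ is computable. By \eqref{e:machine} and Theorem~\ref{t:universal}, the formula in (a) with input $(X_{2m},c_{2m})$ is satisfiable if and only if $m\in\mathcal K$. The formula in (b) with input $(X_{2m+1},c_{2m+1})$ is satisfiable if and only if $m\notin\mathcal K$.
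\end{proof}

The statements for $d=3$ carry over to all $d>3$ by setting the additional coordinates equal to $0$. Together with Theorem~\ref{t:dec}, this proves the classification.

\begin{theorem}
Let $d\ge1$. Consider the four fragments of $\TT_d$ obtained by allowing or excluding comparisons and by allowing or excluding convexity atoms. Such a fragment has an undecidable satisfiability problem over the continuous functions if and only if it allows convexity atoms and either $d\ge3$, or $d=2$ and it allows comparisons. \qed
\end{theorem}

\section{Conclusions}

The algorithms of \cite{CFOS,CCG,CC} replace a conjunction of function constraints by a formula of Tarski's theory about finitely many values. In two variables this replacement can be impossible even for one fixed conjunction. No formula of Tarski's theory describes the pairs $(X,c)$ for which $\Phi_2\wedge f(X)>c$ has a $C^1$ model, since such a formula would decide the problem of Corollary~\ref{c:undec}(a). For continuous functions the numbers of function symbols are optimal: one is needed in space, and two are needed in the plane, because with a single symbol comparisons are trivial and Theorem~\ref{t:dec} applies.

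Two questions remain open here. First, our algorithm covers continuous functions and bounded boxes. We have not shown that the decidable entries with $d\ge2$ remain decidable for $C^1$ functions with partial derivatives, or for unbounded boxes. Second, the boxes of $\Phi_3$ are flat. We do not know whether a single function of three variables still gives undecidability when every box must have nonempty interior.

\begin{thebibliography}{99}

\bibitem{AABK}
O.~Aichholzer, F.~Aurenhammer, P.~Brass, H.~Krasser.
Pseudotriangulations from surfaces and a novel type of edge flip.
\emph{SIAM Journal on Computing}, 32(6):1621--1653, 2003.

\bibitem{BCCOS23}
G.~Buriola, D.~Cantone, G.~Cincotti, E.G.~Omodeo, G.T.~Spart\`a.
A decidable theory involving addition of differentiable real functions.
\emph{Theoretical Computer Science}, 940:124--148, 2023.

\bibitem{BCCOS24}
G.~Buriola, D.~Cantone, G.~Cincotti, E.G.~Omodeo, G.T.~Spart\`a.
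Some decidability issues concerning $C^n$ real functions.
In \emph{Proc.\ CILC 2024}, CEUR Workshop Proceedings 3733, 2024.

\bibitem{CC}
D.~Cantone, G.~Cincotti.
Decision algorithms for fragments of real analysis. II. A theory of differentiable functions with convexity and concavity predicates.
arXiv preprint, December 2024.

\bibitem{CCG}
D.~Cantone, G.~Cincotti, G.~Gallo.
Decision algorithms for fragments of real analysis. I. Continuous functions with strict convexity and concavity predicates.
\emph{Journal of Symbolic Computation}, 41(7):763--789, 2006.

\bibitem{CFOS}
D.~Cantone, A.~Ferro, E.~Omodeo, J.T.~Schwartz.
Decision algorithms for some fragments of analysis and related areas.
\emph{Communications on Pure and Applied Mathematics}, 40:281--300, 1987.

\bibitem{COS}
D.~Cantone, E.G.~Omodeo, G.T.~Spart\`a.
Solvable (and unsolvable) cases of the decision problem for fragments of analysis.
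\emph{Rend.\ Istit.\ Mat.\ Univ.\ Trieste}, 44:313--348, 2012.

\bibitem{FLOOPW}
N.~Fijalkow, E.~Lefaucheux, P.~Ohlmann, J.~Ouaknine, A.~Pouly, J.~Worrell.
On the Monniaux problem in abstract interpretation.
arXiv:1907.08257, 2019.

\bibitem{HS}
\emph{The Heine--Shephard problem}.
Preprint, arXiv:2612.47584, Section~6.

\bibitem{LMSS}
P.~Lincoln, J.~Mitchell, A.~Scedrov, N.~Shankar.
Decision problems for propositional linear logic.
\emph{Annals of Pure and Applied Logic}, 56:239--311, 1992.

\bibitem{Minsky}
M.L.~Minsky.
\emph{Computation: Finite and Infinite Machines}.
Prentice-Hall, 1967.

\bibitem{Mon19}
D.~Monniaux.
On the decidability of the existence of polyhedral invariants in transition systems.
\emph{Acta Informatica}, 56:385--389, 2019.

\bibitem{Mon26}
D.~Monniaux.
The existence of polyhedral invariants is undecidable for linear systems.
arXiv:2609.31146, 2026.

\bibitem{Ratschan}
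S.~Ratschan.
Deciding predicate logical theories of real-valued functions.
In \emph{Proc.\ MFCS 2023}. Extended version: arXiv:2306.16505.

\bibitem{Richardson}
D.~Richardson.
Some undecidable problems involving elementary functions of a real variable.
\emph{Journal of Symbolic Logic}, 33:514--520, 1968.

\bibitem{Rock}
R.T.~Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem{Tarski}
A.~Tarski.
\emph{A Decision Method for Elementary Algebra and Geometry}, 2nd edition.
University of California Press, 1951.

\end{thebibliography}

\end{document}
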